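# The Price of Diversity in Weighted Nearest-Neighbors: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Garcia, Gupta, Cazzanti and Rahimi proposed two design goals for nearest-neighbor weights, affinity and diversity, and offered kernel ridge interpolation (KRI) as a way to meet them. We show that KRI violates the diversity goal. Reading the goals as weak monotonicity conditions, we then determine how closely any rule that obeys them can approach KRI, up to universal constants and in the worst case over positive semidefinite similarities. For weights that form a probability vector and ridge parameter $\lambda>0$, the best approximation ratio for the regularized interpolation error is $\Theta(1+1/\lambda)$ when self-similarities are at most one, and $\Theta(1+1/\sqrt\lambda)$ when they all equal one. In the first setting, even if the test sample is a convex combination of its neighbors with coefficient vector of Euclidean norm at most $\rho\le1$, the best guaranteed interpolation error is $\Theta(\rho)$, the Monte Carlo rate. These lower bounds use only the diversity goal. The upper bounds come from a one-pass rule that satisfies both goals.

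## 1 Introduction

A weighted nearest-neighbor classifier labels a test sample by a weighted vote of $k$ training samples. When only similarities are available, the weights must be computed from the similarities of the neighbors to the test sample and to one another. Chen et al. [1, Section 4] proposed that a neighbor's weight should rise with its similarity to the test sample (*affinity*) and fall with its similarity to each other neighbor (*diversity*). The second goal is meant to stop redundant samples from dominating the vote.

To meet these goals they introduced KRI weights, which adapt the linear interpolation weights of Gupta et al. [2], and the unconstrained kernel ridge regression (KRR) weights. They argued from the form of the KRI objective that it satisfies both goals. That argument is incorrect, as a two-neighbor example shows. This leaves open whether some other rule obeys the goals and still interpolates well.

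This paper makes three main contributions: (1) a lower bound on the interpolation error of every rule whose weights sum to one and obey the diversity goal, with no assumption of continuity or efficiency, (2) a one-pass rule that obeys both goals and matches this bound, and (3) the optimal order of approximation to KRI as a function of the ridge parameter. All three concern the worst case over bounded positive semidefinite (PSD) similarities. We know of no earlier lower bound for these goals, and no earlier rule that provably obeys them and approximates KRI.

Section 2 states the goals and gives two examples. Section 3 treats exact interpolation. Section 4 treats the ridge parameter, the dimension and KRR. Section 5 considers duplicated neighbors, and Section 6 lists open questions. Proofs are collected in the appendix, and Table 1 lists the notation.

Table 1: Notation

| Symbol | Meaning | Symbol | Meaning |
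|---|---|---|---|
| $x$ | test sample | $x_1,\dots,x_k$ | its neighbors |
| $\psi$ | symmetric similarity | $\Delta$ | probability simplex in $\mathbb R^k$ |
| $s_i$ | $\psi(x,x_i)$ | $S_{ij}$ | $\psi(x_i,x_j)$ |
| $\mathrm{err}(w)$ | interpolation error | $Q_\lambda(w)$ | regularized squared error |

## 2 Design Goals as Constraints

### 2.1 Weighting Rules

An *instance* is a triple $(\psi(x,x),s,S)$. A *rule* maps instances to weight vectors $w\in\mathbb R^k$. We read the goals of [1] as follows.

**Affinity:** Raising $s_i$, with all else fixed, does not lower $w_i$.

**Diversity:** Lowering some of the entries $S_{ij}=S_{ji}$, $j\ne i$, with all else fixed, does not lower $w_i$.

For a rule defined on all symmetric matrices, it is equivalent to change one entry at a time. We use weak monotonicity because strict diversity is impossible for two weights that sum to one. This choice only strengthens the lower bounds.

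A *kernel instance* consists of the inner products of vectors, which we also call $x,x_1,\dots,x_k$. It is *bounded* if these vectors have Euclidean norm at most one, and *normalized* if they all have norm one. For a kernel instance, let

$$
\mathrm{err}(w)^2=\Big\|\sum_i w_ix_i-x\Big\|^2=\psi(x,x)-2s^Tw+w^TSw,\qquad Q_\lambda(w)=\mathrm{err}(w)^2+\lambda\|w\|^2 .
$$

The KRI weights minimize $Q_\lambda$ over $\Delta$, and the KRR weights minimize it over $\mathbb R^k$ [1, (11) and (12)].

The objective has a standard statistical meaning. Suppose that $f(x_1),\dots,f(x_k)$ are observed with centered, uncorrelated noise of variance $\lambda$. Then $Q_\lambda(w)$ is the largest mean squared error of the weighted estimate of $f(x)$ over the unit ball of the reproducing kernel Hilbert space.

### 2.2 Illustrative Examples

**Example 1 (KRI violates diversity).** Take a normalized instance with $k=2$, $s=(1/2,1/4)$ and $S_{12}=r\in[0,1/2]$. For every $\lambda\ge0$, KRI gives

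$$
w_1=\frac12+\frac1{8(1+\lambda-r)},
$$

which strictly increases with $r$.

**Example 2 (no rule obeying diversity interpolates).** Suppose a rule has weights that sum to one, obeys diversity, and has zero error whenever $x$ is in the convex hull of its neighbors. Use the inner product of the plane, with

$$
x=(0,0),\qquad x_1=(4,3),\qquad x_2=(18,24),\qquad x_3=(-5,0).
$$

Replacing $x_2$ by $(18,-24)$ lowers $S_{12}$ from $144$ to $0$ and changes no other similarity. The interpolating weights are then $(8,1,10)/19$. Hence $w_1\le8/19$ and $w_2\le1/19$ in the original instance.

Replacing instead $x_3$ by $(-4,-3)$ lowers $S_{13}$ and $S_{23}$ and changes nothing else. The interpolating weights are then $(1/2,0,1/2)$, so $w_3\le1/2$ in the original instance. The original weights therefore sum to at most $37/38$, a contradiction.

The obstruction resembles the conflict between incentives and budget balance in mechanism design [3]: each weight is capped separately, and the caps sum to less than one.

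## 3 Interpolation under the Design Goals

### 3.1 A Lower Bound

One might hope that the obstruction disappears when there are many neighbors and each has a small weight. The next theorem shows how much of it remains.

**Theorem 1 (Lower Bound for Interpolation)** *Consider a rule defined on the bounded instances with $x=0$. Suppose that it obeys diversity and that its weights, which may be negative, sum to one. For every integer $N\ge1000$ there are such an instance with $4N\le k\le5N$ and a vector $u\in\Delta$ for which*

$$
\mathrm{err}(u)=0,\qquad \|u\|^2\le 3/N,\qquad \mathrm{err}(w)\ge10^{-5}/\sqrt N .
$$

The proof builds a base instance in which each neighbor can be made less similar to the others so that $x$ enters the convex hull. As in Example 2, the resulting caps sum to less than one. This alone is too weak, because a rule can overweight the one neighbor that moved at a cost of order $1/k$.

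We therefore hide the moved neighbor among many indistinguishable ones, which the rule must also overweight. These need caps of their own, and so further neighbors to hide among. The process ends in a tree of neighbor types with geometrically decreasing multiplicities.

### 3.2 One-pass Weights

Fix $\Lambda>0$ and an order $\pi$ of the neighbors that does not depend on the similarities. Let $G_{ij}=S_{ij}-s_i-s_j+\psi(x,x)$. For $t=1,\dots,k$, compute

$$
a_t=\frac12\Big[\frac tk-\sum_{j<t}a_j\Big(1+\frac{G_{\pi(j)\pi(t)}}\Lambda\Big)\Big]_+ , \tag{1}
$$

where $[z]_+=\max(z,0)$. The *one-pass weights* are

$$
w_{\pi(t)}=\min\Big(a_t,\ 1-\sum_{j<t}w_{\pi(j)}\Big)\quad(t<k),\qquad w_{\pi(k)}=1-\sum_{j<k}w_{\pi(j)} . \tag{2}
$$

They take $O(k^2)$ operations to compute.

**Theorem 2 (Guarantee for One-pass Weights)** *For every order, the one-pass weights lie in $\Delta$ and obey both goals, whether or not the similarities are PSD. On a kernel instance with $\|x_i-x\|^2\le\Lambda$ for all $i$, a uniformly random order gives*

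$$
\mathbf E\,Q_\Lambda(w)\le255\min_{u\in\Delta}Q_\Lambda(u).
$$

*The average of the weights over all orders is a deterministic rule with the same properties.*

The analysis is a drift argument in the style of Blackwell approachability [4] and random-order online optimization [5]. Letting each participant be judged only by its predecessors is familiar from impartial selection [6]. Giving the remainder to a participant whose data are ignored is a device from mechanism design [7].

Taking $N=\lceil1000/\rho^2\rceil$ in Theorem 1 and $\Lambda=4$ in Theorem 2 gives matching bounds.

**Corollary 1** *Let $0<\rho\le1$, and consider the bounded instances in which $x=\sum_iu_ix_i$ for some $u\in\Delta$ with $\|u\|\le\rho$. Among $\Delta$-valued rules that obey both goals on all bounded instances, the best worst-case error on this class lies between $10^{-7}\rho$ and $32\rho$.*

Averaging about $1/\rho^2$ independent draws from $u$ also gives error $O(\rho)$, by Maurey's argument [8]. In the worst case, then, the diversity goal reduces exact interpolation to the accuracy of random sampling.

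## 4 Approximating KRI and KRR Weights

### 4.1 Dependence on the Ridge Parameter

For a class of kernel instances with any number of neighbors, define the *price of the design goals* as

$$
P(\lambda)=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \frac{Q_\lambda(w)}{\min_{u\in\Delta}Q_\lambda(u)} .
$$

The infimum is over $\Delta$-valued rules that obey both goals on the class.

**Theorem 3 (Price of the Design Goals)** *For all $\lambda>0$, with universal implied constants,*

$$
P(\lambda)=\Theta(1+1/\lambda)\ \text{ for bounded instances},\qquad P(\lambda)=\Theta(1+1/\sqrt\lambda)\ \text{ for normalized instances}.
$$

*Both lower bounds hold even if affinity is not required.*

Thus the goals cost only a constant factor when the noise variance is at least of the order of the self-similarities, however large $k$ is. Their cost diverges as the noise vanishes. The exponent is smaller for normalized instances because the curvature of the sphere limits how well KRI itself can interpolate.

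### 4.2 Dependence on the Dimension

The instances of Theorem 1 have dimension of order $k$. To measure the role of dimension, we compare with weights capped at $1/m$. For $k\ge m$, define the *regret* of $w$ as

$$
\mathrm{err}(w)^2-\min\{\mathrm{err}(u)^2:\ u\in\Delta,\ u_i\le1/m\text{ for all }i\}.
$$

The *best-subset rule* puts weight $1/m$ on each of $m$ distinct neighbors, chosen to minimize the error, with ties broken lexicographically. It need not be efficiently computable.

**Theorem 4 (Regret in Dimension $d$)** *Let $d\ge3$ and $m\ge2$ be integers, and consider bounded instances in $\mathbb R^d$ with $k\ge m$. The best-subset rule obeys both goals and has regret at most $2\min(d,m)/m^2$. Every real-valued rule that obeys diversity has regret at least $\min(d,m)/(14400\,m^2)$ on some instance.*

So in every dimension $d\ge3$, the worst-case regret forced by diversity has the same order as the guarantee for rounding the weights to $\{0,1/m\}$. The upper bound uses standard rounding arguments [9, 10].

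### 4.3 Kernel Ridge Regression Weights

KRR can use negative weights to cancel unwanted components. In the worst case, a rule obeying diversity recovers essentially none of this accuracy.

**Proposition 1** *Let $\lambda\ge0$ and $0<\eta<1$. For every real-valued rule that obeys diversity on normalized instances, there is a normalized instance with nonnegative similarities on which $\min_{u\in\mathbb R^k}Q_\lambda(u)\le\eta$ and $\mathrm{err}(w)\ge1-\eta$.*

For comparison, the zero weights have error one.

## 5 Duplicated Neighbors

Axiomatic studies of similarity data include Kleinberg's impossibility theorem for clustering [11] and the work of Mironov and Prokhorenkova on diversity measures [12]. Closest to this section, Berriaud et al. [13] give constructions and impossibility results for clone-robust weightings of points in a metric space. Here we ask whether the goals of [1] are compatible with exact insensitivity to duplicates.

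Consider all instances with similarities in $[0,1]$ and unit self-similarities, PSD or not. Call $i$ and $j$ *copies* if $s_i=s_j$ and their rows of $S$ agree. To exclude other ties, restrict to instances in which $s_i=s_j$ only for copies.

A rule is *duplicate-invariant* if copies receive equal weights and the total weight of each group of copies does not depend on the group sizes. It is *deletion-invariant* if removing a neighbor of weight zero leaves the other weights unchanged.

**Proposition 2** *On this domain, a $\Delta$-valued rule that obeys both goals and has both invariances gives all its weight to the nearest neighbor and its copies.*

## 6 Conclusions and Open Questions

The affinity and diversity goals cannot be imposed on KRI without loss, and Theorems 1 to 4 give the order of that loss. One-pass weights attain the optimal order in $\lambda$, with a distance cutoff in the normalized case.

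Our constants are not optimized, and the upper and lower constants are far apart. In particular, we do not know whether $P(\lambda)\to1$ as $\lambda\to\infty$.

The results concern worst-case neighborhoods and estimation error. They do not conflict with the good classification results reported for KRI and KRR in [1], but those results cannot be attributed to the weights satisfying the diversity goal. Whether the goal slows learning for independent samples from a fixed distribution remains open.

## Appendix

We first record a reduction used in the lower bounds.

**Symmetrization.** Given a rule, apply it to every relabeling of the neighbors, undo the relabeling, and average. This preserves diversity and the property that the weights sum to one. By convexity, the new error on an instance is at most the largest old error on its relabelings. In proving the lower bounds of Theorems 1 and 4 and Proposition 1, we may therefore assume that the rule is *symmetric*: neighbors exchanged by a symmetry of the instance receive equal weights.

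**Proof of Theorem 1:** Put $g=1/34$ and $\theta=2^{-10}$. For each finite word $\tau$ over $\{0,1,2,3\}$, let $N_\tau=\lfloor N\theta^{|\tau|}\rfloor$. Define $c>0$ by

$$
1/c=g+\sum_\tau N_\tau(3+|\tau|g). \tag{3}
$$

Only finitely many terms are nonzero. There are $4^\ell$ words of length $\ell$, so $1/c\le3.1N$ and $N\le\sum_\tau N_\tau\le256N/255$.

*Step 1: blocks.* A block has a hub $0$ and leaves $1,2,3$. It is specified by couplings $a\in[0,1/2]^3$ and a vector $b\in\mathbb R^4$. Leaf $j$ is *isolated* if $a_j=0$, and the hub is isolated if $a=0$. With $\beta=(3/2,1,1,1)$, we require $b_i\ge\beta_i$, with equality unless $i$ is isolated.

Define a symmetric matrix $M$ by

$$
M_{ii}=1+c(b_i^2-\beta_i^2),\qquad M_{0j}=a_j,\qquad M_{jl}=0\ \text{ for distinct leaves }j,l .
$$

Then $M\succeq(1-\sqrt3/2)I\succeq I/8$. Let $v=M^{-1}b$, and call $\mu=b^Tv$ the *mass* of the block. (When $b$ is the all-ones vector, this quantity is Leinster's magnitude [14].) We claim that

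$$
0\le v_i\le\max(3/2,\sqrt\mu). \tag{4}
$$

If the hub is not isolated, then

$$
v_0=\frac{3/2-\sum_ja_j}{1-\sum_ja_j^2},\qquad v_j=1-a_jv_0\quad\text{when }a_j>0 .
$$

Since $\sum a_j^2\le\frac12\sum a_j$, we have $v_0\in[0,3/2]$, and these $v_j$ lie in $[1/4,1]$. An isolated index has $v_i=b_i/M_{ii}>0$. Hence $v\ge0$, and an isolated index satisfies $v_i^2\le b_iv_i\le\mu$. This proves (4).

*Step 2: moves.* A *move at $i$* replaces a block by one of mass exactly $g$ larger, by lowering couplings incident with $i$, raising $b_i$, or both. For each word $\tau$ with $N_\tau\ge1$, we define $B_{\tau i}$ from $B_\tau$ by a move at $i$.

The root block $B_\emptyset$ has $a=(1/2,1/2,1/2)$ and $b=\beta$, so $v=(0,1,1,1)$ and $\mu=3$. For a leaf $j$, obtain $B_j$ by lowering $a_j$ to $2/5$. Then $v_0=5/17$, $v_j=15/17$, the other two coordinates are $29/34$, and $\mu=3+g$. Lowering $a_1$ is also a move at the hub, so set $B_0=B_1$. Consequently

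$$
\sum_{i=0}^3v_i(B_i)=50/17<3 . \tag{5}
$$

For nonempty $\tau$, lower the couplings at $i$ continuously to zero, and then increase $b_i$. The mass varies continuously. In the second phase it is at least $b_i^2/M_{ii}$, which tends to $1/c$. By (3), $1/c>3+(|\tau|+1)g$. So at some point the mass has risen by exactly $g$, and we stop there. Thus each $B_\tau$ has mass $3+|\tau|g$.

*Step 3: instances.* For a collection of blocks, let $M$ be the block-diagonal matrix, let $b$ and $v$ be the concatenated vectors, and let $\mu$ be the total mass. Set $x=0$ and

$$
S=M-c\,bb^T .
$$

The diagonal entries are $1-c\beta_i^2\le1$. By Cauchy–Schwarz, $(b^Tw)^2\le\mu\,w^TMw$, so this is a bounded kernel instance whenever $\mu\le1/c$. A move at $i$ can only lower off-diagonal entries in row and column $i$, and it changes no other entry of $S$.

The *base instance* has $N_\tau$ copies of each $B_\tau$. Its mass is $1/c-g$, and $4N\le k\le4.02N$. For each of its neighbors, applying the chosen move at that neighbor gives a *moved instance* of mass $1/c$.

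In a moved instance, $Sv=b-c\mu b=0$. At least $N-1$ root blocks remain, so $\mathbf 1^Tv\ge3(N-1)$. Also $\|v\|^2\le8v^TMv=8/c$. Therefore $u=v/\mathbf 1^Tv$ lies in $\Delta$, has zero error, and satisfies

$$
\|u\|^2\le\frac{24.8N}{9(N-1)^2}\le\frac3N .
$$

*Step 4: capping each weight.* Let $\varepsilon$ be the largest error of the symmetric rule on a moved instance, and put $\delta=\sqrt8\,\varepsilon$. Fix a moved instance with weights $w$, and let $t=c\,b^Tw$. Expanding gives

$$
\mathrm{err}(w)^2=w^TSw=(w-tv)^TM(w-tv),
$$

so $\|w-tv\|\le\delta$. Since $\mathbf 1^Tw=1$, we get $t\,\mathbf 1^Tv\le1+\delta\sqrt k$, and hence

$$
t\le T:=\frac{1+2.01\,\delta\sqrt N}{3(N-1)} .
$$

Suppose that the moved neighbor was index $i$ of a block $B_\tau$ with $|\tau|=\ell$. The moved instance contains at least $N_{\tau i}+1\ge N\theta^{\ell+1}$ copies of $B_{\tau i}$. By symmetry, $w-tv$ takes the same value at index $i$ in all of them. The moved neighbor's weight is therefore at most

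$$
T\,v_i(B_{\tau i})+\delta\,(N\theta^{\ell+1})^{-1/2}. \tag{6}
$$

By diversity, (6) also bounds that neighbor's weight in the base instance.

*Step 5: summing the caps.* The base instance has at most $4^{\ell+1}N\theta^\ell$ neighbors in blocks with words of length $\ell$. For $\ell\ge1$, (4) gives $v_i(B_{\tau i})\le\sqrt{3+(\ell+1)/34}\le2^\ell$. Sum (6) over all neighbors, using (5) for $\ell=0$:

$$
\begin{aligned}
1&\le TN\Big(\frac{50}{17}+4\sum_{\ell\ge1}(8\theta)^\ell\Big)+4\delta\sqrt{N/\theta}\sum_{\ell\ge0}(4\sqrt\theta)^\ell\\
&\le2.973\,TN+147\,\delta\sqrt N\\
&\le0.992+149\,\delta\sqrt N .
\end{aligned}
$$

The last step uses $N\ge1000$. Thus $\varepsilon\ge0.008/(149\sqrt{8N})>10^{-5}/\sqrt N$. ■

**Proof of Theorem 2:** By (2), $w\in\Delta$. Let $i=\pi(t)$. The quantities $a_j$ and $w_{\pi(j)}$ for $j<t$ depend on neither $s_i$ nor row $i$ of $S$. Since $a_j\ge0$, formula (1) is nondecreasing in $s_i$ and nonincreasing in each $S_{ij}$. Both goals follow for $t<k$. The last neighbor's weight does not depend on its own similarities at all.

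For the error bound, fix $u\in\Delta$, and put $\rho=\|u\|$ and $\sigma=\mathrm{err}(u)/\sqrt\Lambda$. Define

$$
z_i=\big((x_i-x)/\sqrt\Lambda,\ 1\big),\qquad h=(0,1).
$$

Then $\|z_i\|^2\le2$ and $\|h-\sum_iu_iz_i\|=\sigma$. Let $r_0=0$, $e_t=r_{t-1}+h/k$ and $r_t=e_t-a_tz_{\pi(t)}$. Formula (1) says that $a_t=\frac12[\langle z_{\pi(t)},e_t\rangle]_+$. Therefore

$$
\|r_t\|^2\le\|e_t\|^2-2a_t^2\le\|r_{t-1}\|^2+\frac2k\langle e_t,h\rangle-2a_t^2 . \tag{7}
$$

Let $R_t$ be the set of the $n_t=k-t+1$ neighbors not visited before step $t$, and let $m_t=(k/n_t)\sum_{i\in R_t}u_iz_i$. Write $\mathbf E_t$ for expectation given $\pi(1),\dots,\pi(t-1)$. Then

$$
\frac2k\langle e_t,m_t\rangle=2\,\mathbf E_t\big[u_{\pi(t)}\langle z_{\pi(t)},e_t\rangle\big]\le4\,\mathbf E_t[u_{\pi(t)}a_t]\le\mathbf E_t\big[a_t^2+4u_{\pi(t)}^2\big]. \tag{8}
$$

The set $R_t$ is a uniformly random subset of size $n_t$. So $m_t$ has mean $\sum_iu_iz_i$, and the variance formula for sampling without replacement gives $\mathbf E\|m_t-\mathbf Em_t\|^2\le2k\rho^2/n_t$. Hence

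$$
\gamma_t:=\big(\mathbf E\|h-m_t\|^2\big)^{1/2}\le\sigma+\rho\sqrt{2k/n_t},\qquad \frac1k\sum_t\gamma_t\le\Gamma:=\sigma+2\sqrt2\,\rho .
$$

Let $H^2=\max_t\mathbf E\big[\|r_t\|^2+\sum_{j\le t}a_j^2\big]$. Since $1/k\le\rho$, we have $(\mathbf E\|e_t\|^2)^{1/2}\le H+\rho$. Write $h=m_t+(h-m_t)$ in (7), and apply (8) and Cauchy–Schwarz:

$$
\mathbf E\|r_t\|^2+\mathbf Ea_t^2\le\mathbf E\|r_{t-1}\|^2+\frac{4\rho^2}k+\frac{2\gamma_t}k(H+\rho).
$$

Summing gives $H^2\le4\rho^2+2\Gamma(H+\rho)$, so $H\le2\Gamma+2\rho$. By the triangle inequality,

$$
\mathbf E\Big[\|e_k\|^2+\sum_{t<k}a_t^2\Big]\le(H+\rho)^2\le(2\sigma+9\rho)^2\le85(\sigma^2+\rho^2). \tag{9}
$$

It remains to account for the normalization (2). Put $A=\sum_{t<k}a_t$ and $y=\sum_{t<k}a_t(x_{\pi(t)}-x)/\sqrt\Lambda$, so that $e_k=(-y,1-A)$. Listed in the order $\pi$, the weights differ from $(a_1,\dots,a_{k-1},0)$ by exactly $|1-A|$ in $\ell_1$ norm. Also $w_{\pi(t)}\le a_t$ for $t<k$, and $w_{\pi(k)}\le|1-A|$. Hence

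$$
\frac{\mathrm{err}(w)}{\sqrt\Lambda}\le\|y\|+|1-A|\le\sqrt2\,\|e_k\|,\qquad \|w\|^2\le\sum_{t<k}a_t^2+\|e_k\|^2 .
$$

With (9), this gives $\mathbf EQ_\Lambda(w)\le255\Lambda(\sigma^2+\rho^2)=255\,Q_\Lambda(u)$. Averaging over orders preserves both goals, and it preserves the bound by convexity. ■

**Proof of Theorem 3:** Always $P(\lambda)\ge1$. Let $c_0=10^{-5}/\sqrt{1000}$.

*Bounded instances.* Theorem 1 gives an instance with $\min_\Delta Q_\lambda\le\lambda$ and $Q_\lambda(w)\ge c_0^2$, so $P(\lambda)\ge c_0^2/\lambda$. Conversely, the averaged one-pass rule with $\Lambda=\max(\lambda,4)$ satisfies

$$
Q_\lambda(w)\le Q_\Lambda(w)\le255\max(1,4/\lambda)\min_\Delta Q_\lambda .
$$

This also settles normalized instances when $\lambda\ge1$. From now on, let $\lambda<1$ and $\Lambda=\sqrt\lambda$.

*Normalized instances, lower bound.* Lift a bounded instance with test sample $0$ and neighbors $y_i$ to the normalized instance

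$$
x=(1,0),\qquad x_i=\Big(\sqrt{1-\Lambda\|y_i\|^2},\ \sqrt\Lambda\,y_i\Big).
$$

Here $s_i$ depends only on $\|y_i\|$, and $S_{ij}=s_is_j+\Lambda\langle y_i,y_j\rangle$. A rule that obeys diversity on normalized instances therefore induces a rule to which Theorem 1 applies.

On the lift of the resulting hard instance, $\mathrm{err}(w)^2\ge\Lambda c_0^2$, while $\mathrm{err}(u)=\sum_iu_i(1-s_i)\le\Lambda$. Thus $Q_\lambda(u)\le2\lambda$ and $P(\lambda)\ge c_0^2/(2\sqrt\lambda)$.

*Normalized instances, upper bound.* Let $d_i^2=\|x_i-x\|^2=2-2s_i$ and $J=\{i:d_i^2\le\Lambda\}$. If $J$ is nonempty, apply the averaged one-pass rule with parameter $\Lambda$ to $J$, and give the other neighbors weight zero. Otherwise give all the weight to the nearest neighbor, breaking ties by index.

Both goals hold for changes that leave $J$ fixed. If raising $s_i$ brings $i$ into $J$, then either its old weight was zero or its new weight is one. So the rule obeys both goals.

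Let $u$ minimize $Q_\lambda$ over $\Delta$, and put $\epsilon=\mathrm{err}(u)$ and $p=\sum_{i\notin J}u_i$. Since all samples are unit vectors,

$$
\sum_iu_id_i^2=2\Big\langle x,\ x-\sum_iu_ix_i\Big\rangle\le2\epsilon . \tag{10}
$$

There are three cases.

- If $J$ is empty, let $D=\min_i d_i^2>\Lambda$. Then $Q_\lambda(w)=D+\lambda\le2D$, while (10) gives $\epsilon^2\ge D\Lambda/4$. The ratio is at most $8/\Lambda$.
- If $J$ is nonempty and $p\ge1/2$, then $Q_\lambda(w)\le2\Lambda$, while (10) gives $\epsilon\ge\Lambda/4$. The ratio is at most $32/\Lambda$.
- If $p<1/2$, let $u'$ be the restriction of $u$ to $J$, divided by $1-p$. By (10), $\sum_{i\notin J}u_id_i\le2\epsilon/\sqrt\Lambda$. Hence $\mathrm{err}(u')\le6\epsilon/\sqrt\Lambda$ and $\|u'\|\le2\|u\|$, so $Q_\Lambda(u')\le36\,Q_\lambda(u)/\Lambda$. Since $Q_\lambda(w)\le Q_\Lambda(w)$, Theorem 2 bounds the ratio by $255\cdot36/\Lambda$. ■

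**Proof of Theorem 4:** *Upper bound.* Raising $s_i$, or lowering off-diagonal entries in row $i$, cannot increase the error of a subset containing $i$. It leaves the errors of all other subsets unchanged. So if $i$ was selected it remains selected, and both goals hold.

Let $u$ be the best capped weight vector. Choose an extreme point $p$ of

$$
\Big\{p\in[0,1]^k:\ \sum_ip_i=m,\ \sum_ip_ix_i=m\sum_iu_ix_i\Big\}.
$$

It has at most $d+1$ fractional coordinates, so $V=\sum_ip_i(1-p_i)\le\min(d,m)$.

While $p$ is not integral, it has two fractional coordinates $i,j$. Add $\xi$ to $p_i$ and subtract it from $p_j$, where $\xi$ has mean zero and takes the two extreme values that keep $p$ in the cube. Each such step makes a coordinate integral. In expectation, it lowers $\sum_lp_l(1-p_l)$ by $2\mathbf E\xi^2$ and raises $\|\sum_lp_lx_l-mx\|^2$ by $\|x_i-x_j\|^2\,\mathbf E\xi^2\le4\mathbf E\xi^2$. The total expected increase is at most $2V$. Some subset therefore has regret at most $2V/m^2$.

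*Lower bound.* Let $q=\max(1,\lfloor\min(d,m)/4\rfloor)$, so that $q\ge\min(d,m)/8$. The neighbors are $m$ zero vectors and $2q-1$ mutually orthogonal pairs of unit vectors. Each pair has similarities $b/m$ to $x$, where $b=(1,1/2)$, and has one of two Gram matrices $M$:

- With inner product $1/2$, we have $v=M^{-1}b=(1,0)$ and $b^Tv=1$.
- With inner product $1/4$, we have $v=(14/15,4/15)$ and $b^Tv=16/15$.

Instance I has $q$ pairs of the first kind and $q-1$ of the second. Instance II is obtained by lowering one inner product from $1/2$ to $1/4$.

Let $\mu$ denote the sum of $b^Tv$ over the pairs, and set $\psi(x,x)=\mu_{\rm II}/m^2\le1$ in both instances. By the Schur complement, both are kernel instances of dimension at most $4q-1\le d$. With $M$ and $v$ concatenated over the pairs, and $w'$ denoting the weights on the pairs,

$$
\mathrm{err}(w)^2=(\mu_{\rm II}-\mu)/m^2+(w'-v/m)^TM(w'-v/m).
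$$

The choice $w'=v/m$ is feasible under the cap, because $\mathbf 1^Tv\le\frac65(2q-1)\le m$ and the zero vectors can take the remaining weight. Since $M\succeq I/2$, the regret is at least $\frac12\|w'-v/m\|^2$.

Take the rule to be symmetric. Let $\alpha$ be the weight of the first member of each pair of the first kind in instance I. Let $\alpha'$ be the corresponding weight for the second kind in instance II. Diversity gives $\alpha\le\alpha'$, whereas the optimal values are $1/m$ and $14/(15m)$. In one of the instances, $q$ coordinates are therefore wrong by at least $1/(30m)$. Its regret is at least $q/(1800m^2)$. ■

**Proof of Proposition 1:** Let $x,e,f,h$ be orthonormal, and let $\delta=\eta/3$. There are four types of neighbor:

$$
A:\ \frac{e+f}2,\qquad A':\ \frac f2,\qquad B:\ \frac{e+h}2,\qquad C:\ \frac{h+\delta x}2 .
$$

Add to each neighbor a component in its own new orthogonal direction, to make its norm one. All similarities are nonnegative. Consider the two instances with type counts $(n+1,n,n,n)$ and $(n,n+1,n,n)$.

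In either instance, spread the total weights $(2/\delta)(1,-1,-1,1)$ evenly within the types. This reproduces $x$ apart from the private components, so $\min_{\mathbb R^k}Q_\lambda\le16(1+\lambda)/(\delta^2n)$. For large $n$ this is at most $\eta$.

Now take a symmetric rule, and write $W_A,W_{A'},W_B,W_C$ for its total weights on the types. Turning one neighbor of type $A$ into type $A'$ only lowers its similarities to other neighbors. By diversity and symmetry, either $W_A\le0$ in the first instance or $W_{A'}\ge0$ in the second. Work in that instance, and assume $\mathrm{err}(w)<1$, since otherwise we are done.

The components along $e,f,h$ show that $|W_A+W_B|$, $|W_A+W_{A'}|$ and $|W_B+W_C|$ are at most $2$. In both cases $W_A\le2$, so

$$
W_C=(W_B+W_C)-(W_A+W_B)+W_A\le6 .
$$

The component along $x$ now gives $\mathrm{err}(w)\ge1-\delta W_C/2\ge1-\eta$. ■

**Proof of Proposition 2:** By duplicate invariance, we may assume that the $s_i$ are distinct. Call the nearest neighbor $1$. We show that $w_1=1$ by induction on $k$, the case $k=1$ being trivial. By deletion invariance and the induction hypothesis, $w_1=1$ whenever any other neighbor has weight zero.

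Change row and column $1$ so that $S_{12}=1$ and $S_{1l}=0$ for $l>2$. Replacing neighbor $1$ by $t$ copies leaves $w_2$ unchanged. We can then turn neighbor $2$ into one more copy, by first lowering its similarities to the neighbors $l>2$ and then raising $s_2$. This does not lower its weight, so $w_2\le1/(t+1)$ for every $t$. Hence $w_2=0$, and so $w_1=1$.

Return to the $k$-neighbor instance with the changed row, and raise $S_{13},\dots,S_{1k}$ to one in turn. When $S_{1l}$ is raised, diversity keeps $w_l=0$, so $w_1$ remains one. Finally, lower row $1$ to its original values. By diversity, $w_1$ is still one. ■
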